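\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Delay Thresholds for Asynchronous Federated Learning\\ and Client Drift that No Server Can Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated learning saves communication by letting clients run ever longer stretches of local SGD. For strongly convex objectives, van Dijk et al.\ obtained in this way the optimal rate $O(1/K)$ from $K$ gradients in about $\sqrt K$ rounds, and asked whether the underlying bound on delays is tight. We answer this question and show that the obstacle to using fewer rounds is a loss of information. For clients that run plain SGD we determine, up to constants, the least error that \emph{any} server can achieve from a given number of local runs, even a server that sees every gradient. It is the error of well-tuned federated averaging. At the usual step sizes and condition number $\kappa$, the optimal rate on heterogeneous data costs $\Theta(\sqrt{\kappa K})$ messages, and $\Theta(K^{1/(2p)})$ if gradients have $p$ bounded derivatives. With arbitrarily small step sizes allowed, $\Omega(\sqrt\kappa\ln K)$ rounds remain necessary, even if all clients have the same Hessian. For Hogwild! we show that the delay threshold is of order $t/\kappa$ if delays do not depend on the samples, and of order $\sqrt t$ if they may.
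\end{abstract}

\section{Introduction}

In Federated Learning (FL), $n$ clients train one model without pooling their data \citep{mcmahan}. A server hands out a model, each client improves it by Stochastic Gradient Descent (SGD) on its own samples, and the server combines the results. Messages are expensive, so one wants the local runs to be long. Long runs, however, \emph{drift}: sampling noise and the bias of the local data both carry a client away from the common minimizer.

\citet{vandijk} proposed to treat long local runs as asynchrony introduced on purpose. Asynchronous SGD keeps its $O(1/t)$ rate on strongly convex problems under delays up to about $\sqrt{t/\ln t}$ at iteration $t$ \citep{nguyen18,nguyen19}. Hence the number of samples per round may grow almost linearly, and $K$ gradient computations need about $\sqrt K$ rounds. They left open whether the delay bound is tight.

Much other work leaves the clients as they are and improves the server, by momentum and adaptive steps \citep{reddi}, buffering \citep{fedbuff}, or extrapolation \citep{mangold}. Existing lower bounds on drift concern particular aggregation rules. They do not exclude that a better server removes the effect of drift altogether.

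\vspace{3pt}\noindent{\bf Challenge.} We want to know how fast delays and sample sizes may grow before the optimal rate is lost, and whether that limit belongs to one algorithm or to every use of local SGD.

Our main observation is that gradients taken away from the minimizer need not say anything about its exact location. Two smooth strongly convex functions can agree outside a tube of radius $\rho$ while their minimizers are of order $\rho\sqrt\kappa$ apart, where $\kappa$ is the condition number. Drift expels a local run from the tube after a few steps. All its later samples are then useless, whatever the server does with them.

Appendix~\ref{app:alg} discusses related work. Our contributions are the following.

\textbf{Sharp delay thresholds:} Asynchronous SGD resists sample-independent delays up to order $t/\kappa$, and sample-dependent delays up to order $\sqrt t$. No step size sequence resists more, see Theorem~\ref{thm:threshold}.

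\textbf{Minimax error over all servers:} Theorem~\ref{thm:main}, our main result, gives the best error obtainable from $M$ local runs. It holds for every aggregation rule, sample size sequence and asynchronous schedule. It shows that linearly increasing sample sizes are optimal on biased data at the usual step sizes, including the dependence on $\kappa$ and on the size of the bias.

\textbf{The exact value of extra smoothness:} If gradients have $p$ bounded derivatives, then $\Theta(K^{1/(2p)})$ local runs are necessary and sufficient at those step sizes, see Theorem~\ref{thm:smooth}.

\textbf{Drift must be corrected at the clients:} With freely chosen step sizes, every server needs $\Omega(\sqrt\kappa\ln K)$ rounds on problems that clients with control variates solve in two, see Theorem~\ref{thm:rounds}.

\section{Asynchronous SGD with growing delays}

Client $c$ draws fresh samples from a distribution $\mathcal D_c$, and the task is
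\[
\min_{w\in\R^d}\Big\{F(w)=\frac1n\sum_{c=1}^nF_c(w)\Big\},\qquad F_c(w)=\E_{\xi\sim\mathcal D_c}[f(w;\xi)].
\]
We adopt the assumptions of \citet{vandijk}, with their noise constant split into two parts. Each $f(\cdot;\xi)$ is convex and $L$-smooth. The function $F$ is $\mu$-strongly convex with minimizer $w_*$, and $\kappa=L/\mu$. For every $c$,
\[
\E_{\xi\sim\mathcal D_c}\|\nabla f(w_*;\xi)-\nabla F_c(w_*)\|^2\le\sigma^2,\qquad\|\nabla F_c(w_*)\|\le\zeta .
\]
A \emph{problem} is any such instance, in any dimension. We take $\sigma>0$ and do not assume bounded gradients.

At each tick $t\ge t_0$ every client computes one gradient, at its own view $\hat w_{t,c}$ of the model:
\begin{equation}\label{eq:rec}
w_{t+1}=w_t-\eta_t\sum_{c=1}^ng_{t,c},\qquad g_{t,c}=\nabla f(\hat w_{t,c};\xi_{t,c}).
\end{equation}

\begin{defn}
Let $W_t=\{j\ge t_0: t-\tau(t)\le j<t\}$. A \emph{scheduler with delay function $\tau$} chooses, from the history before tick $t$, weights $a^{t,c}_{j,c'}\in[-1,1]$ and sets
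\[
\hat w_{t,c}=w_t+\sum_{j\in W_t}\sum_{c'}a^{t,c}_{j,c'}\,\eta_j\,g_{j,c'}.
\]
It is \emph{oblivious} if the weights are deterministic.
\end{defn}

Weight $1$ hides an update and weight $0$ shows it. For $n=1$ and weights in $\{0,1\}$ this is the model of Hogwild! \citep{recht} used by \citet{vandijk}. We keep the client index because, on biased data, the point that a client reads is correlated with the distribution that it samples from.

\subsection{Permissible delays}

Below a linear threshold, delay enters our bound only through the noise that it hides,
\[
\Xi_t=\frac1n\sum_c\E\Big\|\sum_{j\in W_t}\sum_{c'}a^{t,c}_{j,c'}\,\eta_j\nabla f(w_*;\xi_{j,c'})\Big\|^2 .
\]
The proofs for this section are in Appendix~\ref{app:async}.

\begin{thm}\label{thm:upper}
Let $t_0\ge8\kappa$, $\eta_t=2/(\mu nt)$ and $\tau(t)\le t/(8\kappa)$. For every scheduler and all $t\ge t_0$,
\[
\E\|w_{t+1}-w_*\|^2\le\frac{t_0^2}{t^2}\|w_{t_0}-w_*\|^2+\frac{8\sigma^2}{\mu^2nt}+\frac{4\kappa}{t}\max_{l\le t}\,l\,\Xi_l .
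\]
\end{thm}

Now let $n=1$ and $t_0=1$. We say that SGD \emph{resists} $\tau$ against a class of schedulers if some deterministic sequence $\eta_t\ge0$ gives $\sup_t t\,\E\|w_t-w_*\|^2<\infty$ for every problem, starting point and scheduler in the class.

\begin{thm}\label{thm:threshold}
(a) Against oblivious schedulers, SGD resists $\tau$ if $\tau(t)\le t/(8\kappa)$ for all large $t$. It does not if $\kappa\ge100$ and $\tau(t)\ge100\,t/\kappa$ for all large $t$.

(b) Against all schedulers, SGD resists a nondecreasing $\tau$ if and only if $\tau(t)=O(\sqrt t)$.

Both negative statements hold with weights in $\{0,1\}$.
\end{thm}

So the bound $\sqrt{t/\ln t}$ is tight up to its logarithm when delays may depend on the samples, and is far from tight when they may not.

\subsection{Sample size sequences}

Given a nondecreasing $\tau$ with $\tau(t_0)\ge9$, let round $i$ consist of the ticks in $[t_i,t_{i+1})$, where $t_{i+1}=t_i+s_i$ and $s_i=\lfloor\tau(t_i)/3\rfloor$. Write
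\[
U_{i,c}(t)=\sum_{j=t_i}^{t-1}\eta_jg_{j,c},\qquad\Gamma_i(t)=\sum_{j=t_i}^{t-1}\eta_j,
\]
and omit the argument when $t=t_{i+1}$. Client $c$ sends $U_{i,c}$ after round $i$. We compare two views for a tick $t$ of round $i$:
\begin{align*}
\text{plain:}\quad&\hat w_{t,c}=w_{t_{i-1}}-U_{i,c}(t),\\
\text{balanced:}\quad&\hat w_{t,c}=w_{t_{i-2}}-U_{i,c}(t)-\frac{\Gamma_i(t)}{\Gamma_{i-2}}\sum_{c'\ne c}U_{i-2,c'} .
\end{align*}
Here $t_{-1}=t_0$, and the balanced view is $w_{t_0}$ in rounds $0$ and $1$. Both views leave a full round for messages to travel. The plain view is ordinary local SGD, as in \citet{vandijk}. The balanced view mixes in old updates of the other clients at the pace of the client's own updates. This is the control variate of \citet{scaffold}, expressed as a delay pattern.

\begin{thm}\label{thm:sizes}
Let $\eta_t=2/(\mu nt)$ and $K=nt$. In both cases below,
\[
\E\|w_{t+1}-w_*\|^2\le\frac{t_0^2}{t^2}\|w_{t_0}-w_*\|^2+\frac{14\sigma^2}{\mu^2K}.
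\]
(a) The plain view with $\tau(t)=\min\{\frac t{8\kappa},\frac\sigma\zeta\sqrt{\frac{nt}{8\kappa}}\}$, which takes $O(\kappa\ln K+\frac{\zeta}{\sigma n}\sqrt{\kappa K})$ rounds.

(b) The balanced view with $\tau(t)=\frac t{8\kappa}$, which takes $O(\kappa\ln K)$ rounds for every $\zeta$.
\end{thm}

Thus sample sizes may grow geometrically if the data is unbiased or the view is balanced. For plain clients on biased data, part (a) only allows linear growth. We show next that no change to the server improves on this.

\section{Client drift under an arbitrary server}

\begin{defn}\label{def:protocol}
A \emph{local run} is given by a client $c$ and a starting point, and consists of steps $w\leftarrow w-\eta'\nabla f(w;\xi)$ with fresh samples $\xi\sim\mathcal D_c$. An \emph{$(M,K,\eta)$-protocol} uses at most $M$ local runs and at most $K$ steps in total, all with $\eta'\in[\eta,1/L]$. The server knows $\mu,L,\sigma,\zeta$ and learns about the problem through the gradients, each of which it sees at once. It chooses the clients, starting points, step sizes, interleaving, stopping times and output $\hat w$ by arbitrary randomized rules.
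\end{defn}

Each model delivered to a client starts one run, so $M$ counts messages. The definition covers the non-private algorithm of \citet{vandijk} and the server-side methods cited in the introduction. The proofs for this section are in Appendix~\ref{app:drift}.

\begin{thm}\label{thm:main}
Let $n\ge2$, $4\le\kappa\le M\le K$ and $0<\eta\le1/L$. Define
\[
\cE=\min_s\Big\{\frac{\sigma^2}{\mu^2Ms}+\kappa\eta^2\big[(s-1)\sigma^2+(s-1)^2\zeta^2\big]\Big\},
\]
where $s$ ranges over the integers with $1\le s\le\min\{K/M,\,1+1/(4\eta L)\}$.

(a) For every $(M,K,\eta)$-protocol there is a problem with $\E\|\hat w-w_*\|^2\ge c_0\,\cE$, where $c_0>0$ is an absolute constant. In this problem all losses differ from $F$ by linear functions, and $\|w_*\|^2\le\cE$.

(b) If $M\ge2n$, then federated averaging with a server step size, started at $w_0$, is an $(M,K,\eta)$-protocol that achieves on every problem
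\[
\E\|\hat w-w_*\|^2\le25\,\cE+e^{-M/(16n\kappa)}\|w_0-w_*\|^2 .
\]
\end{thm}

The terms in square brackets are the drift terms familiar from analyses of local SGD. Part (a) shows that the trade-off they impose binds every server. It does so even when all clients have the same Hessian at every point.

\begin{cor}\label{cor}
Let $n\ge2$ and $\kappa\ge4$. Suppose that an $(M,K,\eta)$-protocol has error at most $A\sigma^2/(\mu^2K)$ on all problems. For large $K$, with constants that depend only on $A$:

(a) If $\eta\ge1/(\mu K)$ and $\zeta>0$, then $M=\Omega(\frac\zeta\sigma\sqrt{\kappa K})$.

(b) If $\eta\ge n/(\mu K)$ and $n$ exceeds a constant, then $M=\Omega(\kappa n^2)$, even for identically distributed clients.
\end{cor}

Case (a) has the step sizes of \citet{vandijk}, where the server adds up the updates. It matches Theorem~\ref{thm:sizes}(a), since a round consists of $n$ runs. Case (b) has the step sizes of local SGD with model averaging. For that method a number of rounds linear in $n$ is known to suffice \citep{khaled,spiridonoff}. We see that $\Omega(\kappa n)$ rounds are necessary under every schedule and every server.

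Additional smoothness lets the server infer the gradient near $w_*$ from gradients further away. The next theorem measures this effect exactly.

\begin{thm}\label{thm:smooth}
Fix integers $p,n\ge2$ and $\mu,L,\sigma,\zeta,\Lambda>0$ with $\kappa\ge4$. Consider the problems with $\|w_*\|\le1$ in which each $F_c$ has continuous derivatives of orders $3,\dots,p+1$ with operator norm at most $\Lambda$. For $(M,K,\frac1{\mu K})$-protocols to have error $O(1/K)$ on this class, $M=\Theta(K^{1/(2p)})$ runs are necessary and sufficient.
\end{thm}

A server can escape these polynomial bounds by shrinking the local step size. In the limit $\eta'=0$ it performs mini-batch SGD. We therefore ask whether any choice of local steps does better than taking none. A protocol has \emph{$T$ rounds} if its runs form $T$ successive groups, where the clients and starting points of a group depend only on gradients from earlier groups.

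\begin{thm}\label{thm:rounds}
Let $n\ge2$, $\kappa\ge200$ and $\zeta>0$. For every $(K,K,0)$-protocol with $T$ rounds there is a problem with exact gradients, with all $F_c-F$ linear and $\|w_*\|\le\zeta/L$, on which
\[
\E\|\hat w-w_*\|^2\ge\frac{\zeta^2}{L^2\kappa^4}\exp\Big(-\frac{170(T+1)}{\sqrt\kappa}\Big).
\]
In particular, error $O(1/K)$ requires $T=\Omega(\sqrt\kappa\ln K)$ as $K\to\infty$.
\end{thm}

Under a uniform bound on the gradient variance, accelerated mini-batch SGD reaches error $O(1/K)$ in $O(\sqrt\kappa\ln K)$ rounds \citep{ghadimi,wps}. So in the worst case, and at high accuracy, plain local steps save at most a constant factor in rounds. Clients with control variates solve the problems of Theorem~\ref{thm:rounds} in two rounds. The first reveals the constant vector $\nabla F_c-\nabla F$. In the second a client subtracts it and runs gradient descent on $F$ itself.

\vspace{3pt}\noindent{\bf Parameter selection.} Balancing the terms of $\cE$ gives a run length of order
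\[
1+\min\Big\{\frac KM,\ \frac1{\eta\sqrt{L\mu M}},\ \Big(\frac{\sigma^2}{L\mu M\eta^2\zeta^2}\Big)^{1/3}\Big\}.
\]
Longer runs do not improve the worst-case error. If this length is well below $K/M$, one should lower the local step size or correct the clients, for example by the balanced view.

\section{Conclusion}

We have located the delay thresholds of asynchronous SGD and determined what any server can extract from plain local SGD. The lower bounds for arbitrary servers are worst-case statements in a dimension that grows with $K$. They do not cover clients that use momentum, proximal terms or clipping, and we make no claim about differential privacy. Theorem~\ref{thm:rounds} concerns high accuracy. The best use of local steps at low accuracy remains open.

\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Algorithms}\label{app:alg}

Algorithm~\ref{alg} gives the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:smooth}. For $p=1$ it is federated averaging with a server step size. For $p\ge2$ it extrapolates from sample sizes $s,2s,\dots,ps$ to sample size $1$, where there is no drift.

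\begin{algorithm}[ht]
\caption{Server -- One Round}\label{alg}
\begin{algorithmic}[1]
\Procedure{Round}{$w,\gamma,\eta,s,p$}
\For{each client $c$ and $k=1,\dots,p$}
\State Let $c$ run $ks$ SGD steps of size $\eta$ from $w$ and return its end point $w_{c,k}$
\State $G_{c,k}=(w-w_{c,k})/(\eta ks)$ \Comment{Mean gradient of the run}
\EndFor
\State $\hat g=\frac1n\sum_c\sum_{k=1}^p\big(\prod_{l\le p,\,l\ne k}\frac{1/s-l}{k-l}\big)G_{c,k}$ \Comment{Lagrange weights}
\State \Return $w-\gamma\hat g$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\noindent{\bf Related work.} Theorem~\ref{thm:upper} and Theorem~\ref{thm:main}(b) use perturbed iterate analysis \citep{mania,sk,scaffold}, and we claim no new technique for them. For a constant delay and a known horizon, \citet{ass} and \citet{sk} already show that the delay affects only an exponentially decaying term. \citet{wu} treat growing delays for deterministic methods.

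The closest results to Theorem~\ref{thm:main}(a) are the lower bounds for federated averaging of \citet{scaffold}, \citet{wps} and \citet{glasgow}; see \citet{patel} for recent rates under Hessian similarity. They follow the iterates of one algorithm. \citet{charles} and \citet{wang} bound the bias of the surrogate objective defined by a fixed local update rule. Such a bias can sometimes be undone by the server, as \citet{mangold} show by Richardson extrapolation in the step size under higher smoothness. Algorithm~\ref{alg} applies that idea to the sample size, at every order.

The round lower bounds of \citet{as} and \citet{wps} allow more general clients, but need clients with different Hessians and assume a span or zero-respecting condition. The bound of \citet{wbss} allows a general bounded-variance oracle instead of smooth convex losses. These bounds also apply to control variates, so they cannot give the separation in Theorem~\ref{thm:rounds}.

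Local perturbations and Assouad's method are classical \citep{pt,tsybakov}. Theorem~\ref{thm:rounds} uses the chain of \citet{nesterov}, made robust as in \citet{ws}, behind a wall in the spirit of \citet{bubeck}. What we add is that the dynamics of local SGD keep the queries away from the perturbation.

\section{Proofs for asynchronous SGD}\label{app:async}

A starred gradient denotes the gradient of the same sample at $w_*$.

\begin{lem}\label{lem:step}
For $c\le n$ and $h\le s$ let $\xi_{c,h}\sim\mathcal D_c$ be independent of each other and of a random point $w$. Let $g_{c,h}=\nabla f(\hat w_{c,h};\xi_{c,h})$ for some points $\hat w_{c,h}$. Let $\bar g$, $Q$ and $V$ be the averages over $(c,h)$ of $g_{c,h}$, $\E\|g_{c,h}-g^*_{c,h}\|^2$ and $\E\|\hat w_{c,h}-w\|^2$. For $0\le\gamma\le1/(4L)$,
\[
\E\|w-\gamma\bar g-w_*\|^2\le(1-\mu\gamma)\E\|w-w_*\|^2+\gamma L\Big(V-\frac Q{2L^2}\Big)+\frac{2\gamma^2\sigma^2}{ns}.
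\]
\end{lem}

\noindent{\bf Proof.} Fix $(c,h)$ and write $f=f(\cdot;\xi_{c,h})$. Convexity and smoothness give
\begin{align*}
f(w)&\le f(\hat w)+\ip g{w-\hat w}+\tfrac L2\|w-\hat w\|^2,\\
f(w_*)&\ge f(\hat w)+\ip g{w_*-\hat w}+\tfrac1{2L}\|g-g^*\|^2 .
\end{align*}
We subtract, average and use $F(w)-F(w_*)\ge\frac\mu2\|w-w_*\|^2$. This yields
\[
2\E\ip{\bar g}{w-w_*}\ge\mu\E\|w-w_*\|^2-LV+Q/L .
\]
The $g^*_{c,h}$ are independent and their means sum to zero, so $\E\|\bar g\|^2\le2Q+2\sigma^2/(ns)$. Expand the square and use $2\gamma\le1/(2L)$. \qed

\medskip
Apply the lemma for $l=t_0,\dots,t$ with $\gamma_l=2/(\mu l)$ and $t_0\ge8\kappa$, and let $r_l=\E\|w_l-w_*\|^2$. After multiplication by $l(l-1)$ the inequalities telescope, which gives
\begin{equation}\label{eq:tele}
r_{t+1}\le\frac{t_0^2}{t^2}r_{t_0}+\frac{8\sigma^2}{\mu^2nst}+\frac{2\kappa}{t(t-1)}\sum_{l=t_0}^t(l-1)\Big(V_l-\frac{Q_l}{2L^2}\Big).
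\end{equation}

\subsection{Proof of Theorem \ref{thm:upper}}

Recursion (\ref{eq:rec}) is the case $s=1$, $\gamma_l=n\eta_l$. For $j\in W_l$ we have $j\ge7l/8$. Hence $\gamma_j\le16/(7\mu l)$ and $\sum_{j\in W_l}\gamma_j\le2/(7L)$. Splitting each gradient as $g^*+(g-g^*)$ and using Cauchy--Schwarz,
\[
V_l\le2\Xi_l+\frac4{7L}\sum_{j\in W_l}\gamma_jQ_j .
\]
A given $j$ lies in at most $j/(7\kappa)$ windows. So the coefficient of $Q_j$ in the resulting bound on $\sum_l(l-1)V_l$ is at most
\[
\frac4{7L}\cdot\frac{16}{7\mu}\cdot\frac j{7\kappa}=\frac{64j}{343L^2}\le\frac{j-1}{2L^2}.
\]
The sum in (\ref{eq:tele}) is therefore at most $2\sum_l(l-1)\Xi_l\le2(t-1)\max_ll\,\Xi_l$. \qed

\subsection{Proof of Theorem \ref{thm:threshold}}

\noindent{\bf Sufficiency.} Use step size $0$ before a large tick, and the step sizes of Theorem~\ref{thm:upper} from then on. For $n=1$ the $g_j^*$ are independent and centered. Thus $\Xi_t\le\sigma^2\sum_{W_t}\eta_j^2=O(1/t)$ for an oblivious scheduler. For any scheduler, $\Xi_t\le\sigma^2(\sum_{W_t}\eta_j)^2=O(\tau(t)^2/t^2)$.

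\vspace{3pt}\noindent{\bf Necessity: setup.} Suppose that $\{\eta_t\}$ resists $\tau$. Take $f(w;\xi)=\frac\lambda2w^2+\sigma\xi w$ on $\R$, with a uniform sign $\xi$ and $\lambda\in\{\mu,L\}$. In units of $\sigma/\lambda$ the recursion is $w_{t+1}=w_t-\lambda\eta_t(\hat w_t+\xi_t)$, and we start at $w_1=1$.

Put $b_t=\mu\eta_t$. For $\lambda=\mu$ and no delay, $v_t=\E w_t^2$ satisfies
\[
v_{t+1}=(1-b_t)^2v_t+b_t^2\ge v_t/(1+v_t).
\]
So $1/t\le v_t\le B/t$ for some $B$. Consequently $b_t\le\sqrt{B/t}$, and infinitely many $b_t$ are positive. We will use $1-x\ge4^{-x}$ on $[0,1/2]$.

\vspace{3pt}\noindent{\bf Necessity in (a).} Let $\theta=100/\kappa\le1$. Choose $j$ with $\eta_j>0$ such that $L\eta_t\le1/2$ and $\tau(t)\ge\theta t$ for all $t>j$. Form blocks $[u_i,u_{i+1})$ with $u_0=j+1$ and $u_{i+1}=\lceil(1+\theta)u_i\rceil$. A tick may read any earlier iterate of its block.

Cut each block greedily into groups whose step sizes sum to a value in $[3/L,3.5/L)$, and a remainder with sum below $3/L$. Let $\lambda=L$. Every tick in a group reads the first iterate of that group, and all other ticks have no delay. Then each group multiplies the coefficient of $\xi_j$ in the iterate by at least $2$ in absolute value. Each remainder multiplies it by at least $4^{-3}$.

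This coefficient must tend to $0$. For large $i$, the first $i$ blocks therefore contain at most $6i$ groups, and their step sizes sum to at most $24i/L$. Returning to $\lambda=\mu$ without delay,
\[
u_i\,v_{u_i}\ge(1+\theta)^i\,b_j^2\,4^{-48i/\kappa}\ge b_j^2\,2^{(100-96)i/\kappa}\to\infty ,
\]
a contradiction.

\vspace{3pt}\noindent{\bf Necessity in (b).} We may replace $\tau(t)$ by $\lfloor\min\{\tau(t),t/2\}\rfloor$. Fix an integer $A\ge16B$. For large $u$ with $\tau(u)\ge1$, let $I=[u,Au)$ and $S=\sum_Ib_t$. Since $16^{-S}\le\prod_I(1-b_t)^2\le v_{Au}/v_u\le1/16$, we have $S\ge1$.

Let $\lambda=\mu$, and let the scheduler hide exactly those $j\in W_t$ with $\xi_j=1$. Put $m_t=\E w_t$, so that $b_j\E\hat w_j=m_j-m_{j+1}$. As $\xi_j$ is independent of $\hat w_j$,
\[
\E\hat w_t=m_t+\frac12\sum_{j\in W_t}b_j(\E\hat w_j+1)=\frac{m_t+m_{t-\tau(t)}}2+\frac12\sum_{j\in W_t}b_j .
\]
Multiply by $b_t$, sum over $I$ and use $m_t=O(t^{-1/2})$. This gives
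\[
\sum_{t\in I}\sum_{j\in W_t}b_tb_j=O(S/\sqrt u).
\]
Now cut $I$ into at most $Au/\tau(u)$ intervals of length at most $\tau(u)$. Every pair $j<t$ from one interval occurs on the left. By Cauchy--Schwarz the left side is at least $\frac12(S^2\tau(u)/(Au)-\sum_Ib_t^2)$. Since $\sum_Ib_t^2\le S\sqrt{B/u}$ and $S\ge1$, we obtain $\tau(u)=O(\sqrt u)$. \qed

\subsection{Proof of Theorem \ref{thm:sizes}}

Both views come from deterministic weights supported on the last three rounds. These rounds contain at most $3s_i\le\tau(t)$ ticks. From $\tau(t_0)\ge9$ we get $t_0\ge72\kappa$ and $s_i\ge\tau(t_i)/4$. Also $t_{i+1}\le25t_i/24$. In case (b) these bounds place every $\Gamma_i$ between $0.72/(12Ln)$ and $1/(12Ln)$. So the weight $1-\Gamma_i(t)/\Gamma_{i-2}$ lies in $[-1,1]$.

In the balanced view $\sum_ja^{t,c}_{j,c'}\eta_j$ is the same for all $c'$. Since $\sum_{c'}\nabla F_{c'}(w_*)=0$, the sum inside $\Xi_t$ has mean zero. In the plain view its mean is $-\Gamma_i(t)\nabla F_c(w_*)$. With $\eta_j\le16/(7\mu nt)$ on $W_t$ we find
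\[
\Xi_t\le\frac6{\mu^2n^2t^2}\big(n\sigma^2\tau(t)+\zeta^2\tau(t)^2\big),
\]
where the second term is absent in case (b). By the choice of $\tau$, each term adds at most $3\sigma^2/(\mu^2nt)$ to the bound of Theorem~\ref{thm:upper}.

Finally, $\tau(l)\le5s_i$ throughout round $i$. The number of rounds is thus at most $1+\sum_{l=t_0}^t5/\tau(l)$, which has the stated order. \qed

\section{Client drift proofs}\label{app:drift}

\subsection{Functions that differ only inside a tube}

Fix a $C^\infty$ function $\chi:\R\to[0,1]$ with $\chi=1$ on $(-\infty,1/4]$, $\chi=0$ on $[1,\infty)$ and $|\chi'|\le2$. Let $\kappa\ge4$, $\rho>0$ and $m\ge\kappa m_0$. Write
\[
w=(y,x)\in\R^{m_0}\times\R^m,\qquad v=(v_y,v_x)=\Big(\frac y\rho,\frac x{\rho\sqrt\kappa}\Big).
\]
For $\nu\in\{\pm m^{-1/2}\}^m$ put $G_\nu(v)=\ip\nu{v_x}\chi(\|v\|^2)$. Since $\|\nu\|=1$ and $G_\nu$ is supported in the unit ball, its $k$-th derivative has operator norm at most a constant $C_k$ that is independent of the dimension. For $0<a\le a_0=\min\{1/16,1/(4C_2)\}$ define
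\[
F_\nu(w)=\frac L4\|y\|^2+\mu\|x\|^2+aL\rho^2G_\nu(v).
\]
The Hessian of the last term lies between $\pm\frac14\mathrm{diag}(LI,\mu I)$. Hence $F_\nu$ is $\mu$-strongly convex and $L$-smooth. Its gradient vanishes at $w_*=(0,-a\rho\sqrt\kappa\,\nu/2)$. Moreover,
\begin{equation}\label{eq:radial}
\nabla_yF_\nu(w)=\lambda(w)\,y,\qquad\lambda(w)=L\big(\tfrac12+2a\ip\nu{v_x}\chi'(\|v\|^2)\big)\in\big[\tfrac L4,\tfrac{3L}4\big].
\end{equation}
Outside the \emph{tube} $\{\|y\|<\rho\}$ the gradient does not depend on $\nu$.

Choose $b_1,\dots,b_n\in\R^{m_0}$ with sum zero. They are either all zero, or all of norm $\zeta$ and equally spaced on a circle. Client $c$ has the losses
\[
F_\nu(w)+\ip{b_c+\omega}y+\ip{\omega'}x,\qquad\omega\sim\mathcal N\big(0,\tfrac{\sigma^2}{2m_0}I\big),\quad\omega'\sim\mathcal N\big(0,\tfrac{\sigma^2}{2m}I\big),
\]
with $\omega,\omega'$ independent. This is a problem with objective $F_\nu$. A \emph{query} is a point at which a gradient is computed.

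\begin{lem}\label{lem:tube}
Suppose that for every $\nu$ a protocol makes at most $H$ queries in the tube in expectation, and that $400\,a^2\kappa\rho^2H\le\sigma^2/\mu^2$. Then $\E\|\hat w-w_*\|^2\ge a^2\kappa\rho^2/16$ for some $\nu$.
\end{lem}

\noindent{\bf Proof.} Let $\nu,\nu'$ differ only in coordinate $k$. Then
\[
F_\nu-F_{\nu'}=\pm2aL\rho^2m^{-1/2}\,v_{x,k}\,\chi(\|v\|^2),
\]
and the $v$-gradient of $v_{x,k}\chi(\|v\|^2)$ has norm at most $5$. So the $y$-gradients of $F_\nu$ and $F_{\nu'}$ differ by at most $10aL\rho/\sqrt m$, and their $x$-gradients by at most $10aL\rho/\sqrt{m\kappa}$. The Kullback--Leibler divergence between the two Gaussian answers to a query is zero outside the tube. Inside, it is at most
\[
\frac{100a^2L^2\rho^2}{\sigma^2}\Big(\frac{m_0}m+\frac1\kappa\Big)\le\frac{200\,a^2\mu^2\kappa\rho^2}{\sigma^2}.
\]
By the chain rule the two transcripts have divergence at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. For uniform $\nu$, the $k$-th $x$-coordinate of $\hat w$ therefore fails to have the sign of that of $w_*$ with probability at least $1/4$. Each failure costs at least $a^2\kappa\rho^2/(4m)$. Sum over $k$. \qed

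\subsection{Local runs leave the tube}

\begin{lem}\label{lem:escape}
Let $m_0$ be large enough in terms of $K,\sigma,L,\rho$. For every $\nu$ and every $(M,K,\eta)$-protocol with $\eta>0$, the expected number of queries in the tube is at most

(a) $1+M(1+4\rho/(\eta\zeta))$ if $\|b_c\|=\zeta\ge2L\rho$ for all $c$;

(b) $1+M(1+8\rho^2/(\eta^2\sigma^2))$ if all $b_c=0$ and $\eta\sigma^2\ge16L\rho^2$.
\end{lem}

\noindent{\bf Proof.} By (\ref{eq:radial}), a step of size $\eta'$ maps $y$ to $y'=(1-\eta'\lambda)y-\eta'(b_c+\omega)$, with $1-\eta'\lambda\ge0$. Let $e=-b_c/\zeta$ in case (a). In case (b) let $e=y/\|y\|$, or any unit vector if $y=0$. In both cases $e$ is determined before $\omega$ is drawn. So for large $m_0$, with probability at least $1-1/K$, all steps satisfy
\[
|\ip\omega e|\le L\rho/4\quad\text{and}\quad\|\omega\|^2-\ip\omega e^2\ge\sigma^2/4 .
\]
The complementary event adds at most $1$ to the expected count. On the good event, with $z=\ip ye$,
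\begin{equation}\label{eq:push}
\ip{y'}e\ge\min\{z,\rho\}-\eta'L\rho+\eta'\|b_c\| .
\end{equation}

In case (a), (\ref{eq:push}) gives $z'\ge\min\{z,\rho\}+\eta\zeta/2$. Along a run, $z$ thus increases by at least $\eta\zeta/2$ per step until it reaches $\rho$, and it never falls below $\rho$ again. A query in the tube has $|z|<\rho$. Hence a run has at most $1+4\rho/(\eta\zeta)$ such queries.

In case (b) put $u=\min\{\|y\|,\rho\}$. Inequality (\ref{eq:push}) implies $\ip{y'}e^2\ge u^2-2\eta'L\rho u$, which is trivial when $u<\eta'L\rho$. Adding the component orthogonal to $e$,
\[
\|y'\|^2\ge u^2-2\eta'L\rho^2+\eta'^2\sigma^2/4\ge\min\{\|y\|^2,\rho^2\}+\eta^2\sigma^2/8 .
\]
The same reasoning, applied to $\|y\|^2$, gives at most $1+8\rho^2/(\eta^2\sigma^2)$ queries in the tube per run. \qed

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor}}

Put $\psi(s)=\sigma^2/(\mu^2Ms)$ and $\phi(s)=\kappa\eta^2(s\sigma^2+s^2\zeta^2)$, so that $\cE=\min_s\{\psi(s)+\phi(s-1)\}$.

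\vspace{3pt}\noindent{\bf Lower bound.} Let $s_1$ be the least positive integer with $\psi(s_1)\le16\phi(s_1)$. Since $M\ge\kappa$, we have $\phi(s)/\psi(s)\ge(\eta Ls)^2$. Hence $s_1\le1+1/(4\eta L)$ and $\eta Ls_1\le5/4$.

Let $s=\min\{s_1,\lfloor K/M\rfloor\}$, which is admissible in the definition of $\cE$. If $s\ge2$ then $\phi(s-1)\le\psi(s-1)/16\le\psi(s)$. So in all cases $\cE\le2\psi(s)$. We use the family $F_\nu$ with
\[
a=a_0,\qquad\kappa\rho^2=2^{-12}\cE\le2^{-11}\psi(s).
\]

We claim that the $b_c$ can be chosen so that $H=3Ms$ bounds the expected number of queries in the tube. If $s=\lfloor K/M\rfloor$ this holds because $K\le2Ms$. Otherwise $s=s_1$, and
\[
\rho^2\le2^{-7}\phi(s)/\kappa\le\tfrac1{64}\eta^2\max\{s^2\zeta^2,\,s\sigma^2\}.
\]
If the first entry attains the maximum, then $\rho\le\eta s\zeta/8$ and $2L\rho\le\zeta$. Lemma~\ref{lem:escape}(a) gives the count $1+M(1+s/2)$. If the second entry does, then $16L\rho^2\le\eta\sigma^2$. Lemma~\ref{lem:escape}(b) gives the count $1+M(1+s/8)$. This proves the claim.

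Now $400a_0^2\kappa\rho^2H\le1200\cdot2^{-11}a_0^2\sigma^2/\mu^2\le\sigma^2/\mu^2$. Lemma~\ref{lem:tube} yields part (a) with $c_0=2^{-16}a_0^2$. Also $\|w_*\|^2=a_0^2\kappa\rho^2/4\le\cE$.

\vspace{3pt}\noindent{\bf Upper bound.} Let $s$ attain $\cE$, and abbreviate $\psi=\psi(s)$, $\phi=\phi(s-1)$. A round of Algorithm~\ref{alg} with $p=1$ is a step as in Lemma~\ref{lem:step}. Splitting the gradients of a run as $g^*+(g-g^*)$ gives
\[
V\le2\phi/\kappa+2\eta^2s(s-1)Q\le2\phi/\kappa+Q/(2L^2),
\]
where we used $s-1\le1/(4\eta L)$.

Let $R=\lfloor M/(2n)\rfloor\ge M/(4n)$. First perform $R$ rounds with $\gamma=1/(4L)$. By Lemma~\ref{lem:step} the error is then at most
\[
e^{-M/(16n\kappa)}\|w_0-w_*\|^2+2\phi+\frac{\sigma^2}{2\mu Lns}.
\]
Next perform $R$ rounds with $\gamma_l=2/(\mu l)$ for $l=t_0,\dots,t$, where $t_0=\lceil8\kappa\rceil\le9\kappa$. Then $t\ge M/(2n)$, and (\ref{eq:tele}) bounds the final error by
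\[
e^{-M/(16n\kappa)}\|w_0-w_*\|^2+2\phi+9\psi+16\psi+2\phi .
\]
At most $M$ runs and $Ms\le K$ gradients are used. \qed

\vspace{3pt}\noindent{\bf The corollary.} We may assume $M\le K$. Apply part (a) with $M'=\max\{M,\lceil\kappa\rceil\}$, and let $A'=A/c_0$. The minimizing $s$ satisfies
\[
M's\ge K/A'\quad\text{and}\quad\phi(s-1)\le A'\sigma^2/(\mu^2K).
\]
In case (a) the second inequality gives $s\le1+\frac\sigma\zeta\sqrt{A'K/\kappa}$. In case (b), where we take $\zeta=0$, it gives $s\le1+A'K/(\kappa n^2)$. This proves the stated bounds for $M'$. They exceed $\lceil\kappa\rceil$ for large $K$ and large $n$ respectively, so $M'=M$. \qed

\subsection{Proof of Theorem \ref{thm:smooth}}

Here $\eta=1/(\mu K)$. Constants may depend on the fixed parameters, but not on $K$ or the dimension.

\vspace{3pt}\noindent{\bf Lower bound.} Suppose that the error is at most $A/K$. Use the family $F_\nu$ with $\|b_c\|=\zeta$ and $a=a_1\rho^{p-1}$. For $\rho\le1$ and $3\le k\le p+1$, the $k$-th derivative of $F_\nu$ has norm at most $aLC_k\rho^{2-k}\le a_1LC_k$. This is at most $\Lambda$ for a small constant $a_1\le a_0$.

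Choose $\rho$ such that $a^2\kappa\rho^2=32A/K$. Then $\rho=\Theta(K^{-1/(2p)})$. For large $K$ the problems belong to the class, and Lemma~\ref{lem:escape}(a) gives $H=O(M\rho K)$. The conclusion of Lemma~\ref{lem:tube} would be an error of at least $2A/K$, so its hypothesis fails. This means $H=\Omega(K)$, and hence $M=\Omega(1/\rho)$.

\vspace{3pt}\noindent{\bf Upper bound.} Let $T=\lceil K^{1/(2p)}\rceil$ and $s=\lfloor K/(np^2T)\rfloor$. Apply Algorithm~\ref{alg} with $\gamma_t=2p/(\mu t)$ for $t=\lceil2p\kappa\rceil,\dots,T$. Start at $0$ and project onto the unit ball after each round. This uses at most $npT$ runs and $K$ gradients.

Fix a client, a starting point $w$ in the unit ball and a run length $l\in\{s,2s,\dots,ps\}$. Let $\bar w_h$ be the iterates of exact gradient descent on $F_c$ from $w$, and let $G(h)=\nabla F_c(\bar w_h)$. Since $\|G(0)\|\le2L+\zeta$ and $\eta l=O(1/T)$, this path is bounded. For a vector field $\Phi$ define
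\[
(D\Phi)(w)=\frac{\Phi(w-\eta\nabla F_c(w))-\Phi(w)}\eta=-\int_0^1\nabla\Phi\big(w-u\eta\nabla F_c(w)\big)\nabla F_c(w)\,du .
\]
Suppose that $\Phi$ and its first $k\le p$ derivatives are bounded on bounded sets. By the chain rule, so are $D\Phi$ and its first $k-1$ derivatives, uniformly in $\eta\le1/L$. Hence the $p$-th forward difference of $G$ is
\[
\Delta^pG(h)=\eta^p(D^p\nabla F_c)(\bar w_h)=O(\eta^p).
\]
Newton's formula gives $G(h)=\sum_{j<p}\binom hj\Delta^jG(0)+O((\eta h)^p)$. Averaging over $h<l$,
\[
\frac1l\sum_{h<l}G(h)=P_c(l)+O(K^{-1/2}),\qquad P_c(l)=\sum_{j<p}\frac1{j+1}\binom{l-1}j\Delta^jG(0).
\]
The polynomial $P_c$ has degree below $p$, and $P_c(1)=\nabla F_c(w)$.

Now let $\tilde w_h$ be the SGD iterates, with gradients $g_h=\nabla F_c(\tilde w_h)+\delta_h$, and let $e_h=\E\|\tilde w_h-\bar w_h\|^2$. The $\delta_h$ are martingale differences with
\[
\E\|\delta_h\|^2\le2\sigma^2+2L^2\E\|\tilde w_h-w_*\|^2=O(1+e_h).
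\]
An exact gradient step is nonexpansive, so $e_{h+1}\le e_h+O(\eta^2(1+e_h))$. Thus $e_h=O(\eta^2l)=O(1/K)$. The mean gradient of the run therefore has expectation $P_c(l)+O(K^{-1/2})$ and variance $O(1/s)$.

The weights in Algorithm~\ref{alg} are bounded and map $P_c(s),\dots,P_c(ps)$ to $P_c(1)$. So, given $w$, the estimate $\hat g$ of $\nabla F(w)$ has bias $O(K^{-1/2})$ and variance $O(T/K)$. An exact step of size $\gamma_t\le1/L$ contracts the distance to $w_*$ by the factor $1-\mu\gamma_t$. By convexity of the square, $r_t=\E\|w_t-w_*\|^2$ obeys
\[
r_{t+1}\le(1-\mu\gamma_t)r_t+O\Big(\frac{\gamma_t}K+\frac{\gamma_t^2T}K\Big)=\Big(1-\frac{2p}t\Big)r_t+O\Big(\frac T{t^2K}\Big).
\]
Unrolling gives $r_{T+1}=O(T^{-2p}+K^{-1}T^{1-2p}\sum_{t\le T}t^{2p-2})=O(1/K)$. \qed

\subsection{Proof of Theorem \ref{thm:rounds}}

We hide a hard function in a small ball. A run crosses the ball so quickly that it cannot react to what it sees there. Set
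\[
\beta=\frac L{200},\qquad\varepsilon=\sqrt{\frac\mu\beta}\le1,\qquad\rho=\frac\zeta{4L}\varepsilon^2e^{-3\varepsilon(T+1)},\qquad\theta=\frac{L\rho^2}\zeta\le\frac\rho4 .
\]

\noindent{\bf Construction.} Write $w=(y,x)\in\R^2\times\R^m$. Let $u_1,\dots,u_{T+1}\in\R^m$ be a uniformly random orthonormal system. Put $x^{(i)}=\ip{u_i}x$ for $i\ge1$, and $x^{(0)}=\varepsilon\rho$. For $1\le r\le T+1$ define
\begin{gather*}
q_r(w)=\frac\beta2\sum_{i=1}^r\big(x^{(i-1)}-x^{(i)}-\theta\big)_+^2,\qquad P(w)=8\beta(\|w\|^2-\rho^2),\\
F^{(r)}(w)=\frac\mu2\|w\|^2+\max_{0\le\alpha\le1}\Big\{(1-\alpha)q_r(w)+\alpha P(w)-\tfrac{11}2\beta\rho^2\alpha^2\Big\}.
\end{gather*}
Let $F=F^{(T+1)}$ and $F_c=F+\ip{b_c}y$, where the $b_c\in\R^2$ have norm $\zeta$ and sum zero.

Each $F^{(r)}$ is $\mu$-strongly convex. The maximizing $\alpha$ is $(P-q_r)/(11\beta\rho^2)$ clipped to $[0,1]$, and
\begin{equation}\label{eq:grad}
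\nabla F^{(r)}(w)=\lambda w+(1-\alpha)\nabla q_r(w),\qquad\lambda=\mu+16\alpha\beta\in(0,L).
\end{equation}
The function $q_r$ is $4\beta$-smooth, with $q_r\le\frac\beta2(\rho+2\|w\|)^2$ and $\|\nabla q_r\|\le2\beta(\rho+2\|w\|)$. Hence $\alpha=0$ for $\|w\|\le\rho$. For $\|w\|\ge2\rho$ we have $P-q_r\ge(6-\frac{25}8)\beta\|w\|^2>11\beta\rho^2$, so $\alpha=1$. On the ball $\mathcal B=\{\|w\|\le2\rho\}$ we have $\|\nabla q_r\|\le10\beta\rho$ and $\|\nabla P-\nabla q_r\|\le42\beta\rho$. So (\ref{eq:grad}) is Lipschitz with constant $\mu+16\beta+42^2\beta/11\le L$.

\vspace{3pt}\noindent{\bf The minimizer.} Let $w_*$ minimize $\frac\mu2\|w\|^2+q_{T+1}$. Comparison with $w=0$ gives $\|w_*\|\le\rho$. The function $F$ dominates this one and agrees with it at $w_*$, so $w_*$ also minimizes $F$.

At $w_*$ put $J_i=(x^{(i-1)}-x^{(i)}-\theta)_+$ for $1\le i\le T+1$, and $J_{T+2}=0$. Stationarity and the definition of $J_i$ give
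\[
J_i=J_{i+1}+\varepsilon^2x^{(i)},\qquad x^{(i-1)}\le x^{(i)}+J_i+\theta .
\]
Suppose that $x^{(T+1)}\le\theta$, and let $Z_i=(\theta/\varepsilon)(1+3\varepsilon)^{T+1-i}$. Then $x^{(i)}\le Z_i$ and $J_{i+1}\le\varepsilon Z_i$ by downward induction. Indeed, these two bounds imply $J_i\le\varepsilon(1+\varepsilon)Z_i$ and $x^{(i-1)}\le(1+3\varepsilon)Z_i$. For $i=0$ we get $\varepsilon\rho\le Z_0\le\varepsilon\rho/4$, which is false. Therefore
\begin{equation}\label{eq:tail}
\ip{u_{T+1}}{x_*}>\theta .
\end{equation}

\noindent{\bf One run.} Consider a run on $F^{(r)}+\ip{b_c}y$ from $(y_0,x_0)$, and let $z=-\ip{b_c}y/\zeta$. By (\ref{eq:grad}), a step of size $\eta'\le1/L$ gives $z'=(1-\eta'\lambda)z+\eta'\zeta$. Recall that $2L\rho\le\zeta/2$. If $z>2\rho$ then $z'>2\rho$, and if $|z|\le2\rho$ then $z'\ge z+\eta'\zeta/2$. So the step sizes between the first and the last query in $\mathcal B$ sum to at most $8\rho/\zeta$.

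The term $\nabla q_r$ in (\ref{eq:grad}) acts only in $\mathcal B$. The other term multiplies $x$ by a number in $[0,1]$. Hence every query in $\mathcal B$ has
\begin{equation}\label{eq:line}
x=\pi x_0+e,\qquad\pi\in[0,1],\qquad\|e\|\le\frac{8\rho}\zeta\cdot10\beta\rho=0.4\,\theta,\qquad\|\pi x_0\|\le3\rho .
\end{equation}

\noindent{\bf One vector per round.} Consider the auxiliary execution in which round $r$ is answered with $F^{(r)}$ in place of $F$. Treat its output as a starting point of round $T+1$. Apart from the server's randomness, the starting points of round $r$ depend only on $u_1,\dots,u_{r-1}$. Given these, each $u_i$ with $i\ge r$ is a uniform unit vector in a space of dimension at least $m-T$. For large $m$, Chebyshev's inequality and a union bound show that with probability at least $1/2$,
\begin{equation}\label{eq:good}
|\ip{u_i}{x_0}|\le\frac\theta{30\rho}\|x_0\|\quad\text{for all $r$, all starting points of round $r$ and all $i\ge r$.}
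\end{equation}

Assume (\ref{eq:good}). By (\ref{eq:line}), every query of round $r$ in $\mathcal B$ has $|x^{(i)}|\le\theta/2$ for all $i\ge r$. At such a point the terms of $q_{T+1}$ with index above $r$ vanish, together with their gradients. So $\nabla F=\nabla F^{(r)}$ there. The same holds outside $\mathcal B$, where $\alpha=1$. By induction over the steps, the true execution coincides with the auxiliary one.

If the output has $\|\hat x\|\le3\rho$, then (\ref{eq:tail}) and (\ref{eq:good}) give $\|\hat w-w_*\|\ge0.9\,\theta$. Otherwise $\|\hat w-w_*\|\ge2\rho\ge\theta$. Averaging over the $u_i$, some fixed choice of them has
\[
\E\|\hat w-w_*\|^2\ge0.4\,\theta^2=\frac{0.4\,\zeta^2}{256L^2}\Big(\frac{200}\kappa\Big)^4e^{-12\varepsilon(T+1)}.
\]
Since $12\varepsilon\le170/\sqrt\kappa$, the theorem follows. \qed

\end{document}
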